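\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Self-Healing of Timestomped Gossip Networks:\\ Echoes, Degree and Weak Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a gossip network of $n$ nodes in which one infected node marks a fixed fraction $p>0$ of its outgoing packets with the current time, but still accepts a fixed positive fraction of its incoming packets. Kaswan and Ulukus found that the fully connected network and the unidirectional ring heal themselves against such a node: the age scales as if there were no adversary. We ask how far this extends. When links have the same rate in both directions, the infected node may hear little except the echo of its own packets, and we determine the cost of this echo. In every $d$-regular network with equal link rates and fixed $d\geq3$, the age at the infected node is $\Omega(n^{p/(d-2)})$. This order is attained, and it is the typical order of the network-wide average age in a random regular network, whose unattacked age is logarithmic. Logarithmic age requires $d=\Omega(\log n)$, and a degree of this order suffices. The smallest average age that a $d$-regular network, connected or not, can guarantee against every placement of the infected node is $\Theta(n^{p/(d-2+p)})$ for fixed $d$. For $d=3$ and $p=1$, the two powers of $n$ are replaced by $n/\log n$ and $\sqrt{n/\log n}$. Finally, giving each node one slow link to a random partner restores the original order of the average age in any reciprocal network of bounded degree, with probability arbitrarily close to one for a randomly placed infected node. For logarithmic age at bounded degree, a link of rate $\Theta(1/\log n)$ is necessary.
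\end{abstract}

\section{Introduction}

In a timely gossip network, a source sends updates to $n$ nodes, the nodes forward their packets to one another at random times, and a receiver keeps the packet with the later timestamp. Without an adversary, the resulting age of information is well understood. It scales as $\log n$ in the fully connected network \cite{yates1,yates2}, as $\sqrt n$ in the ring \cite{buyukates}, and as $\log n$ in a random $d$-regular network for every fixed $d\geq3$ \cite{maranzatto}. Reference \cite{mm} identifies the age with a first passage time and finds its order in all graphs of bounded degree; see \cite{survey} for a survey.

The protocol relies on the timestamps being true. Kaswan and Ulukus \cite{ku0,ku} study a \emph{timestomping} adversary, who captures one node and rewrites the timestamps of the packets that pass through it; \cite{banerjee} studies a related attack on caches. If the infected node refuses all gossip, it raises the age of the fully connected network to order $n$. However, \cite{ku} also finds that the damage disappears when the infected node \emph{listens}, i.e., accepts a constant fraction of its incoming packets. The age then returns to $O(\log n)$ in the fully connected network and to $O(\sqrt n)$ in the unidirectional ring. A listening node need not be malicious. A faulty relay that stamps every packet with the time at which it handles the packet is an example.

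Since the densest network and one of the sparsest both heal themselves, one may expect the networks between them to do so as well. We show that this expectation is wrong, for the following reason. Suppose that the infected node listens to a neighbor $u$ over a link of rate $w$, and also sends to $u$ at rate $w$. Then $u$ receives a forged timestamp about every $1/(pw)$ time units, whereas a genuine update typically needs time at least of order $\log n$ to reach $u$. Thus, $u$ rejects almost every genuine update, and what it sends to the infected node is the infected node's own packet. We call this the \emph{echo}. It is weak in the fully connected network because $w\approx1/n$, and the unidirectional ring has no reverse link to carry it.

In this paper, we study a listening infected node in \emph{reciprocal} networks, where each link has the same rate in both directions. We first bound the age at the infected node from below in terms of its own link rates (Theorem~\ref{thm:general}). For $d$-regular networks with equal link rates and $3\leq d\leq n^{1/10}$, we then find the smallest possible age at the infected node up to constant factors (Theorem~\ref{thm:regular}). It is polynomial for fixed $d$, and it is logarithmic exactly when $d=\Omega(\log n)$. For fixed $d$, we next find the tradeoff between the unattacked average age and the average age under the worst placement of the adversary (Theorem~\ref{thm:tradeoff}). Finally, we show that one slow random link per node heals any reciprocal network of bounded degree against most placements (Theorem~\ref{thm:weak}). Borrowing a term from \cite{granovetter}, we call such a link a \emph{weak tie}.

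Our analysis starts from the stochastic hybrid system (SHS) equations of \cite{yates1,ku} and from the first passage interpretation of \cite{mm}. The tree-like growth of first passage balls in random regular graphs is well known \cite{dklp}, and exponents given by a ratio of two rates also arise in competing growth on these graphs \cite{admp}. To handle the worst placement, we need graphs in which balls grow at the tree rate, up to linear size, from \emph{every} edge. We construct them by adapting the edge switching of Erd\H{o}s and Sachs \cite{es} to a weighted count of cycles of all lengths; see \cite{ls,paredes} for other constructions that control short cycles. Adding a random matching is a classical way of reducing distances \cite{bc}, and its effect on the unattacked age of a ring is noted in \cite{mm}. Here the matching has a different purpose, for which it is important that it be slow.

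Throughout, logarithms are natural, $n$ is sufficiently large, and $f=\Theta(g)$ means that both $f=O(g)$ and $f=\Omega(g)$ hold. The parameters $p,q$ of the adversary are fixed. Implied constants may depend on them, and they depend on the degree $d$ only where $d$ is declared fixed.

\section{System Model and SHS Characterization}

We use the model of \cite{ku} on a general topology, with time scaled so that the total source rate is $1$. The source updates each node of $\{1,\ldots,n\}$ at rate $1/n$, and node $i$ sends its packet to node $j$ at rate $w_{ij}=w_{ji}$, all according to independent Poisson processes. We impose the budget $\sum_jw_{ij}\leq1$, although this section does not use it. A regular node accepts a packet if its timestamp is strictly later than that of the stored packet. Initially, all nodes hold the same packet.

One node $a$ is infected. Each outgoing packet of $a$ is stamped with the current time with probability $p$, and with $0$ otherwise. Each incoming gossip packet is stamped with $0$, and hence rejected, with probability $q$; otherwise it is stamped with the current time and accepted. Source packets are always accepted. We assume that $p>0$ and $r=1-q>0$.

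Let $v_i$ be the long-term expected true age at node $i$, and let $\bar v=\frac1n\sum_iv_i$. We write $v_i^{(a)}$ and $\bar v^{(a)}$ when $a$ varies. Let $\mu_i$ and $\bar\mu$ be the same quantities with no adversary.

For a nonempty set $S$ of regular nodes, let $v_S$ be the long-term expected true age of the packet with the latest timestamp in $S$. Ties cause no ambiguity, since equal timestamps at regular nodes belong to copies of one packet. With $w(i,S)=\sum_{j\in S}w_{ij}$, the test functions of \cite{ku} give
\begin{align}
0&=1-\frac{|S|}{n}v_S+\sum_{i\notin S\cup\{a\}}w(i,S)(v_{S\cup\{i\}}-v_S)+p\,w(a,S)(v_a-v_S),\label{eq:shs1}\\
0&=1-\frac1nv_a+r\sum_uw_{au}(v_u-v_a).\label{eq:shs2}
\end{align}
These are the equations for the mean lifetime of a Markov chain on sets. From a set $S$ of regular nodes, the chain \emph{grows} by a regular node $i$ at rate $w(i,S)$, \emph{returns} to $\{a\}$ at rate $p\,w(a,S)$, and \emph{stops} at rate $|S|/n$. From $\{a\}$, it moves to $\{u\}$ at rate $rw_{au}$ and stops at rate $1/n$. At finite times, the right sides of (\ref{eq:shs1}) and (\ref{eq:shs2}) are the derivatives of the expected ages. As the stopping rate is always at least $1/n$, this linear system is stable, so the limits exist and equal the mean lifetimes.

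The \emph{excursion} from $i\neq a$ is the chain started at $\{i\}$ and run until it returns or stops. Let $\tau_i$ be its mean duration, and let $\varepsilon_i$ be the probability that it ends by stopping. If $S_t$ is its state at time $t$, with $S_t=\emptyset$ after the end, then
\begin{align}\label{eq:occupation}
\varepsilon_i=\frac1n\int_0^\infty\E|S_t|\,dt.
\end{align}

With no adversary, the chain only grows and stops, and it has the following description \cite{mm}. Give each link $ij$ an independent exponential length of rate $w_{ij}$, and let $B_i(t)$ be the set of nodes within distance $t$ of $i$. By memorylessness, $B_i(t)$ grows with the required rates. With an independent unit exponential $\xi$, define the stopping time $T_i$ and the final set $Z_i$ by
\begin{align}\label{eq:stop}
\frac1n\int_0^{T_i}|B_i(t)|\,dt=\xi,\qquad Z_i=B_i(T_i).
\end{align}
Then $\mu_i=\E T_i$, and $1\leq\mu_i\leq n$. An excursion is obtained in the same way from the ball in the network with $a$ deleted. In it, a link $ja$ causes a return when its length divided by $p$ has elapsed since $j$ joined the ball.

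\begin{lemma}\label{lem:basic}
For $i\neq a$,
\begin{align}\label{eq:exact}
v_i=\tau_i+(1-\varepsilon_i)v_a,\qquad
v_a=\frac{1+r\sum_uw_{au}\tau_u}{\frac1n+r\sum_uw_{au}\varepsilon_u}.
\end{align}
Moreover, $\tau_i\leq\mu_i/p$ and $w_{ai}\tau_i\leq1/p$. With $I_a=\frac1n\sum_i\PP(a\in Z_i)$, we have for all $i$
\begin{align}\label{eq:sandwich}
\mu_i\leq v_i\leq\frac{\mu_i}{p}+v_a,\qquad \bar v\geq p\,I_av_a.
\end{align}
\end{lemma}

\begin{proof}
The first identity is the strong Markov property, and substituting it into (\ref{eq:shs2}) gives the second. The return rate in the excursion from $i$ is at least $pw_{ai}$, so $pw_{ai}\tau_i\leq1$.

Let $\mu_S$ be the long-term expected minimum age in $S$ with no adversary. It satisfies
\begin{align*}
1=\frac{|S|}{n}\mu_S+\sum_{j\notin S}w(j,S)(\mu_S-\mu_{S\cup\{j\}}).
\end{align*}
All terms are nonnegative, and the term $j=a$ is at most $w(a,S)\mu_S$. Hence $\mu_{S_t}$, with $\mu_\emptyset=0$, has drift at most $-p$ during an excursion. Dynkin's formula gives $p\tau_i\leq\mu_i$, and the upper bound on $v_i$ follows.

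If the attacked and unattacked networks use the same Poisson clocks, induction over the transmissions shows that every true age is at least as large under attack. Thus $\mu_i\leq v_i$. Finally, couple the excursion from $i$ with the unattacked chain until $a$ joins the latter. At that instant the excursion returns with probability $p$. Hence $1-\varepsilon_i\geq p\,\PP(a\in Z_i)$, and so $v_i\geq p\,\PP(a\in Z_i)v_a$. This also holds for $i=a$, and averaging over $i$ completes the proof.
\end{proof}

\section{General Reciprocal Networks}

The bidirectional ring, which is left open in \cite{ku}, already shows the echo. Here each link has rate $1/2$. The excursion from a neighbor $u$ of $a$ is an arc that grows at rate $1/2$ and returns at rate $p/2$, until it covers all regular nodes. By (\ref{eq:occupation}) and dominated convergence, $\tau_u\to2/p$ and $n\varepsilon_u\to\int_0^\infty e^{-pt/2}(1+t/2)\,dt=2/p+2/p^2$. Therefore,
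\begin{align}
\frac{v_a}{n}\to\frac{p^2+2rp}{p^2+2rp+2r}.
\end{align}
With $p=1$, an infected node that accepts every packet has age about $3n/5$. In the unidirectional ring, it has age $O(\sqrt n)$.

For other networks, we compare the excursion with a pure birth process.

\begin{lemma}\label{lem:echo}
Suppose that, throughout the excursion from $u$, the return rate is at least $h>0$ and a set of size $k$ grows at total rate at most $g(k+1)$, where $g\geq1/3$ and $\gamma=h/g\leq1$. Then
\begin{align}\label{eq:echo}
\varepsilon_u\leq\varepsilon^*(h\tau_u+\varepsilon_u)\leq\varepsilon^*,\qquad
\varepsilon^*=\Big(\frac6n\Big)^{\gamma}\min\Big\{\frac1{1-\gamma},\,1+\log n\Big\}.
\end{align}
\end{lemma}

\begin{proof}
Consider a process that moves from $k$ to $k+1$ at rate $g(k+1)$ and stops at rate $k/n$. Let $T^*$ be its stopping time, and let $\phi_k=\E e^{-hT^*}$ when it starts from $k$. By monotone coupling, $\phi_k$ is nondecreasing. Conditioning on the first step gives
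\begin{align*}
g(k+1)(\phi_{k+1}-\phi_k)=\Big(h+\frac kn\Big)\phi_k-\frac kn.
\end{align*}
Take the test function that equals $\phi_{|S|}-\phi_1\geq0$ during the excursion and $0$ afterwards. At a set of size $k$, its drift is at most
\begin{align*}
g(k+1)(\phi_{k+1}-\phi_k)-\Big(h+\frac kn\Big)(\phi_k-\phi_1)=\Big(h+\frac kn\Big)\phi_1-\frac kn.
\end{align*}
It vanishes at the start and at the end, so Dynkin's formula and (\ref{eq:occupation}) give $\varepsilon_u\leq\phi_1(h\tau_u+\varepsilon_u)$. Also, $h\tau_u$ is at most the return probability $1-\varepsilon_u$.

It remains to bound $\phi_1$. Without stopping, the process started from $1$ has mean $2e^{gt}-1$. Thus $\PP(T^*\leq t)\leq2e^{gt}/(gn)\leq6e^{gt}/n$, i.e., $\PP(e^{-gT^*}\geq s)\leq6/(ns)$. Hence
\begin{align*}
\phi_1\leq\int_0^1\gamma s^{\gamma-1}\min\Big\{1,\frac6{ns}\Big\}ds
=\Big(\frac6n\Big)^\gamma\Big(1+\gamma\int_1^{n/6}s^{\gamma-2}ds\Big)\leq\varepsilon^*.
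\end{align*}
\end{proof}

\begin{theorem}\label{thm:general}
In every reciprocal network with $\sum_jw_{ij}\leq1$, and for every infected node $a$,
\begin{align}\label{eq:general}
\frac1{v_a}\leq\frac1n+5\sum_uw_{au}\,n^{-pw_{au}/2}.
\end{align}
In particular, if $a$ has $O(1)$ links and $v_a=O(\log n)$, then one of these links has rate $\Theta(1/\log n)$.
\end{theorem}

\begin{proof}
A set of size $k$ grows at rate at most $k$. Lemma~\ref{lem:echo} with $g=1$ and $h=pw_{au}/2\leq1/2$ gives $\varepsilon_u\leq2\sqrt6\,n^{-h}$, and (\ref{eq:general}) follows from (\ref{eq:exact}). Under the additional hypotheses, some term of the sum is $\Omega(1/\log n)$. For this term, $s=w_{au}\log n$ satisfies $se^{-ps/2}=\Omega(1)$, so $s=\Theta(1)$.
\end{proof}

\section{Regular Networks}

A $d$-regular network (RN) is a simple $d$-regular graph, not necessarily connected, in which every link has rate $1/d$. For $d\geq3$, we put
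\begin{align}
g=\frac{d-2}{d},\qquad h=\frac pd,\qquad\gamma=\frac hg=\frac p{d-2},\qquad
\Phi=\begin{cases}(n^\gamma-1)/\gamma,&\gamma<1,\\ n/\log n,&\gamma=1.\end{cases}
\end{align}
The case $\gamma=1$ occurs only for $d=3$ and $p=1$.

\begin{theorem}\label{thm:regular}
\begin{enumerate}
\item In every $d$-regular network with $d\geq3$, and for every $a$, we have $v_a=\Omega(\Phi)$.
\item For even $n$ and $3\leq d\leq n^{1/10}$, there is a $d$-regular network in which $v_i^{(a)}=O(\Phi)$ for all $a$ and $i$.
\item Fix $d\geq3$ and $\eta>0$, and infect node $n$ of a uniformly random $d$-regular network. With probability at least $1-\eta$, both $\bar v$ and $\max_iv_i$ are $\Theta(\Phi)$, with constants that also depend on $\eta$.
\end{enumerate}
\end{theorem}

For fixed $d$ and $\gamma<1$, $\Phi$ has order $n^{p/(d-2)}$. In general, $\Phi\geq\log n$, and $\Phi=O(\log n)$ if and only if $\gamma\log n=O(1)$, i.e., $d=\Omega(\log n)$.

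A connected set of $k$ nodes has at most $(d-2)k+2$ boundary edges, so it grows at rate at most $g(k+2)$. If one edge incident to the set is deleted from the graph and the set remains connected, the rate is at most $g(k+1)$. Let $B(t)$ be the ball around $u$ after an edge at $u$ has been deleted. Comparing $|B_i(t)|+2$ and $|B(t)|+1$ with Yule processes of rate $g$, started from $3$ and $2$ individuals, we obtain
\begin{align}\label{eq:yule}
\E|B_i(t)|\leq3e^{gt},\qquad\E|B(t)|\leq2e^{gt},\qquad\E|B(t)|^2\leq6e^{2gt}.
\end{align}

Before treating the three cases, we prove two lemmas. The first shows that an excursion grows almost as fast as (\ref{eq:yule}) allows when a certain weighted count of cycles is small. The second provides graphs in which this count is small everywhere.

Let $H$ be a $d$-regular graph on $m\leq n$ nodes that has no links to the rest of the network. Fix $0<\delta\leq1/600$, assume $\delta m\geq3$, and put
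\begin{align*}
b=d-1,\qquad M=\delta m,\qquad x=\frac{\log M}{g},\qquad\theta=1+\frac1x,\qquad L(m)=1+\int_1^ms^{-\gamma}ds.
\end{align*}
Note that $1\leq x\leq3\log m$ and $L(m)\geq m^{1-\gamma}$. Let $F_\ell$ be the distribution function of the total length of $\ell$ distinct edges, i.e., of a sum of $\ell$ independent exponentials of rate $1/d$; $F_0$ is the unit step at $0$. Summing the gamma densities gives, for $\beta>0$,
\begin{align}\label{eq:gamma}
\sum_{\ell\geq1}\beta^\ell F_\ell'(t)=\frac\beta d\,e^{(\beta-1)t/d}.
\end{align}
For $\beta=b\theta$ and $t\leq x$, the right side is at most $2e\cdot e^{gt}$. Hence $\sum_{\ell\geq0}(b\theta)^\ell F_\ell(t)\leq17e^{gt}$ for $t\leq x$.

We give a cycle with $\ell+1$ edges the \emph{weight}
\begin{align}\label{eq:weight}
\psi(\ell)=F_\ell(x)+\int_0^x(1+x-t)^2e^{-gt}\sum_{i+j=\ell}F_i(t)F_j(t)\,dt,
\end{align}
where $i,j\geq0$. The preceding bound shows that, for an absolute constant $C_0$,
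\begin{align}\label{eq:mass}
\sum_{\ell\geq1}(b\theta)^\ell\psi(\ell)\leq17M+17^2M\int_0^\infty(1+s)^2e^{-s/3}ds=C_0M.
\end{align}
The \emph{load} $\Psi_{yz}$ of an edge $yz$ is the total weight of the cycles through it. For a node $z$, let $\Psi_z$ be the mean load of its $d$ edges, which is $2/d$ times the total weight of the cycles through $z$. The \emph{defect} of an oriented edge $(a,u)$ is
\begin{align}
\Delta(a,u)=\Psi_{au}+\sum_P\omega_{|P|}\Psi_{z(P)},\qquad
\omega_\ell=\int_{[0,\infty)}\frac{e^{-gs}}{(1+s)^2}\,dF_\ell(s).
\end{align}
Here $P$ runs over the paths that start at $u$ and avoid the edge $au$, including the trivial path, $|P|$ is the number of edges of $P$, and $z(P)$ is its last node.

By (\ref{eq:gamma}) with $\beta=b$, we have $\sum_{\ell\geq0}b^\ell\omega_\ell\leq2$. For given $(a,u)$, at most $b^\ell$ paths $P$ have $\ell$ edges. For given $z$, at most $db^\ell$ triples $(a,u,P)$ have $|P|=\ell$ and $z(P)=z$, as is seen by reversing the walk. Consequently,
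\begin{align}\label{eq:defect}
\text{maximum defect}\leq3\cdot\text{maximum load},\qquad
\text{mean defect}\leq3\cdot\text{mean load}.
\end{align}

\begin{lemma}\label{lem:growth}
If $\Delta(a,u)\leq1/100$, then, with $\varepsilon_u$ computed for the infected node $a$,
\begin{align}
\E|B_u(x)|\geq0.99M,\qquad\varepsilon_u\geq\frac{\delta L(m)}{8n},\qquad\mu_u\leq75\log m+\frac{3n}{\delta m}.
\end{align}
\end{lemma}

\begin{proof}
Delete the edge $au$, and let $B(t)\subseteq B_u(t)$ be the ball around $u$ in the remaining graph. Let $\sigma(t)$ be the number of remaining edges that lie inside $B(t)$ but not in its shortest path tree. Then $B(t)$ has at least $(d-2)|B(t)|-2\sigma(t)$ boundary edges, so
\begin{align}\label{eq:ode}
\frac{d}{dt}\E|B(t)|\geq g\,\E|B(t)|-\frac2d\,\E\sigma(t).
\end{align}

Consider an edge counted by $\sigma(t)$. The tree paths from $u$ to its two ends share an initial path $P$, and then continue along two arcs with, say, $i$ and $j$ edges. These arcs and the edge form a cycle $\Gamma$ through $z(P)$ with $i+j+1$ edges. If $P$ has length $s$, then each arc has length at most $t-s$. Since $P$ and the two arcs are edge-disjoint, a union bound gives
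\begin{align*}
\E\sigma(t)\leq\sum_P\ \sum_{\Gamma\ni z(P)}\ \sum_{i+j=|\Gamma|-1}\int_{[0,t]}F_i(t-s)F_j(t-s)\,dF_{|P|}(s).
\end{align*}
Multiply by $e^{-gt}$, integrate over $0\leq t\leq x$, and substitute $t'=t-s$. Since $1+x-t'\geq1+s$, the second term of (\ref{eq:weight}) yields
\begin{align*}
\frac2d\int_0^xe^{-gt}\,\E\sigma(t)\,dt\leq\sum_P\omega_{|P|}\Psi_{z(P)}\leq\frac1{100}.
\end{align*}
Integrating (\ref{eq:ode}) now gives $\E|B(t)|\geq0.99e^{gt}$ for $t\leq x$. This proves the first claim.

Let $T$ be the stopping time defined as in (\ref{eq:stop}) for $B(t)$, and let $\mathcal A$ be the event that $a\in B(x)$ or $T\leq x$. A path from $u$ to $a$ closes a cycle with the edge $au$, so the first term of (\ref{eq:weight}) gives $\PP(a\in B(x))\leq\Psi_{au}\leq1/100$. By (\ref{eq:yule}), $\PP(T\leq x)\leq6M/n\leq1/100$. The Cauchy--Schwarz inequality and (\ref{eq:yule}) then give, for $t\leq x$,
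\begin{align*}
\E\big[|B(t)|\,\mathbf 1_{\mathcal A^c}\big]\geq\big(0.99-\sqrt{6/50}\big)e^{gt}\geq\tfrac12e^{gt}.
\end{align*}
On $\mathcal A^c$, the excursion from $u$ equals $B(t)$ at time $t\leq x$, unless the edge $au$ has caused a return. That edge acts at an independent exponential time of rate $h$. Thus, by (\ref{eq:occupation}),
\begin{align*}
\varepsilon_u\geq\frac1{2n}\int_0^xe^{(g-h)t}dt\geq\frac1{2n}\int_1^Ms^{-\gamma}ds
\geq\frac1{2n}\cdot\frac{M-1}{m-1}\int_1^ms^{-\gamma}ds\geq\frac{\delta L(m)}{8n}.
\end{align*}

Finally, the Paley--Zygmund inequality and (\ref{eq:yule}) give $\PP(|B(x)|\geq M/3)\geq1/25$. Unattacked growth is monotone in the initial set. Hence, in each successive interval of length $x$, and whatever happened before, $B_u(t)$ reaches size $M/3$ with probability at least $1/25$. From then on, the stopping rate is at least $M/(3n)$. Therefore $\mu_u\leq25x+3n/M$.
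\end{proof}

The next proof uses the following consequence of the Erd\H{o}s--Sachs theorem \cite{es}: for $d\geq3$, $k\geq1$ and every even $m\geq8(d-1)^{2k}$, there is a simple $d$-regular graph on $m$ nodes with girth greater than $2k$.

\begin{lemma}\label{lem:switch}
Fix $\delta$. For all sufficiently large even $m$ and all $3\leq d\leq m^{1/10}$, there is a simple $d$-regular graph on $m$ nodes in which every edge has load at most $48C_0\delta$.
\end{lemma}

\begin{proof}
Put $A=C_0M$, and enlarge the weights to $\tilde\psi(\ell)=\psi(\ell)+(A/x)(b\theta)^{-\ell}$ for $\ell\geq1$. Let $\tilde\Psi$ denote the corresponding loads. By (\ref{eq:mass}), $(A/x)(b\theta)^{-\ell}\leq\tilde\psi(\ell)\leq2A(b\theta)^{-\ell}$. It follows that, with $\kappa=2x^2/A$,
\begin{align}\label{eq:submult}
\tilde\psi(i+j+1)\leq\kappa\,\tilde\psi(i)\tilde\psi(j)\qquad\text{for }i,j\geq1.
\end{align}
Since $\sum_{\ell\geq1}\theta^{-\ell}=x$, we also have $\sum_{\ell\geq1}b^\ell\tilde\psi(\ell)\leq2A$.

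Choose $k$ with $m^{1/10}\leq b^k\leq m^{1/5}$. Among the $d$-regular graphs on $m$ nodes with girth greater than $2k$, let $H$ minimize the total $\tilde\psi$-weight of all cycles.

We first need a crude bound on the loads of $H$. A path that closes a cycle with a given edge has $\ell\geq2k$ edges. Its first $\ell-k$ steps can be chosen in at most $b^{\ell-k}$ ways, and the girth condition then determines its last $k$ steps. Hence every edge $y'z'$ satisfies, for large $m$,
\begin{align}\label{eq:crude}
\kappa\tilde\Psi_{y'z'}\leq\kappa\cdot2Ab^{-k}\leq4x^2m^{-1/10}\leq\tfrac12.
\end{align}

Let $W(y,y')$ be the sum of $\tilde\psi(|P|)$ over the nontrivial paths $P$ from $y$ to $y'$. Then $\sum_{y'}W(y,y')\leq(d/b)\cdot2A\leq3A$. Fix an edge $yz$, and choose an oriented edge $(y',z')$ uniformly at random. Each of $y'$ and $z'$ is a uniform node, so
\begin{align*}
U=W(y,y')+W(z,z')+W(y,z')+W(z,y')
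\end{align*}
has mean at most $12A/m$. At most $3b^{2k}=o(m)$ nodes lie within $2k$ hops of a given node. We can therefore choose $(y',z')$ so that $U\leq24A/m$ and both $y',z'$ are more than $2k$ hops from both $y,z$. For large $m$, we then have $\kappa U\leq48x^2/m\leq1$.

Replace the edges $yz$ and $y'z'$ by $yy'$ and $zz'$. The new graph is simple and $d$-regular. Besides a new edge, every new cycle contains either an old path from $\{y,z\}$ to $\{y',z'\}$, or an old path from $y$ to $z$ that avoids the edge $yz$. Hence the girth is still greater than $2k$.

The cycles destroyed have total weight at least $\tilde\Psi_{yz}$. The new cycles with exactly one new edge have total weight at most $W(y,y')+W(z,z')$. A cycle with both new edges consists of these edges and two old paths, which either join $y$ to $z'$ and $z$ to $y'$, or join $y$ to $z$ and $y'$ to $z'$. By (\ref{eq:submult}), such cycles have total weight at most
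\begin{align*}
\kappa W(y,z')W(z,y')+\kappa\tilde\Psi_{yz}\tilde\Psi_{y'z'}\leq W(z,y')+\tfrac12\tilde\Psi_{yz},
\end{align*}
where we used $\kappa U\leq1$ and (\ref{eq:crude}). The minimality of $H$ now gives $\tilde\Psi_{yz}\leq U+\tilde\Psi_{yz}/2$. Thus $\Psi_{yz}\leq\tilde\Psi_{yz}\leq48A/m=48C_0\delta$.
\end{proof}

We now prove the three parts of Theorem~\ref{thm:regular}.

\subsection{RN Case 1: An Arbitrary Graph}

Lemma~\ref{lem:echo} applies to every neighbor $u$ of $a$, with the present $g$, $h$ and $\gamma$. If $d=3$, then $\gamma=p$, and (\ref{eq:exact}) gives $v_a\geq1/(1/n+\varepsilon^*)=\Omega(\Phi)$.

If $d\geq4$, then $\gamma\leq1/2$, so $1/(1-\gamma)\leq4^\gamma$ and $\varepsilon^*\leq(24/n)^\gamma$. Since $h\leq\gamma$, the first inequality of (\ref{eq:echo}) gives
\begin{align*}
\frac{\tau_u}{\varepsilon_u}\geq\frac{(n/24)^\gamma-1}{\gamma}=\int_1^{n/24}s^{\gamma-1}ds\geq\frac1{25}\int_1^ns^{\gamma-1}ds=\frac\Phi{25}.
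\end{align*}
The last inequality holds for $n\geq24^2$, because the integral over $[n/24,n]$ is $24^\gamma$ times the integral over $[n/24^2,n/24]$. By (\ref{eq:exact}), $v_a$ is at least the smallest of $n$ and the ratios $\tau_u/\varepsilon_u$. These ratios are at most $n$ by (\ref{eq:occupation}). Hence $v_a\geq\Phi/25$.

\subsection{RN Case 2: A Designed Graph}

Take $\delta=1/(14400C_0)$, and call the graph of Lemma~\ref{lem:switch} a \emph{block} of size $m$. By (\ref{eq:defect}), all its defects are at most $1/100$. Thus, by Lemma~\ref{lem:growth}, for all nodes $i,a$ of the block and all neighbors $u$ of $a$,
\begin{align}\label{eq:block}
\mu_i=O\Big(\log m+\frac nm\Big),\qquad\varepsilon_u=\Omega\Big(\frac{L(m)}n\Big).
\end{align}
Let the network be one block of size $n$. Lemma~\ref{lem:basic} gives $\tau_u\leq\min\{d,\mu_u\}/p=O(\min\{1/\gamma,\log n\})$. Then (\ref{eq:exact}) gives
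\begin{align*}
v_a=O\Big(\frac n{L(n)}\min\Big\{\frac1\gamma,\log n\Big\}\Big).
\end{align*}
For $\gamma=1$, this is $O(n/\log n)$. For $\gamma<1$, it is $O(\Phi)$ because $n/L(n)\leq n^\gamma$ and $\min\{1/\gamma,\log n\}\leq2(1-n^{-\gamma})/\gamma$. By (\ref{eq:sandwich}), $v_i=O(\log n)+v_a=O(\Phi)$ at every node.

\subsection{RN Case 3: A Random Graph}

Let $m=n$, with $\delta$ to be chosen. In the configuration model, the $dn$ half-edges are paired uniformly at random. For fixed $d$, the result is simple with probability bounded away from zero, and it is then a uniform $d$-regular graph \cite{bollobas}. In this model, the expected number of cycles with $\ell$ edges, $3\leq\ell\leq n$, is
\begin{align*}
\frac{b^\ell}{2\ell}\prod_{j=0}^{\ell-1}\frac{d(n-j)}{dn-2j-1}\leq\frac{b^\ell}{\ell},
\end{align*}
since the factor $j=0$ is at most $2$ and the others are at most $1$. By (\ref{eq:mass}), the expected mean load is at most $\frac2{dn}\sum_\ell b^\ell\psi(\ell-1)\leq2C_0\delta$. After conditioning on simplicity, it is $O(\delta)$.

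By (\ref{eq:defect}) and the symmetry of the labels, the mean of $\Delta(a,u)+\Delta(u,a)$ over the neighbors $u$ of $a$ has expectation $O(\delta)$. Choose $\delta$ so small that, with probability at least $1-\eta/2$, some neighbor $u$ has both defects at most $1/100$. In addition, $\max_i\mu_i=O(\log n)$ with probability tending to one; see \cite[Thm.~2]{maranzatto} and \cite[Ex.~6]{mm}. Fix a graph with both properties.

Lemma~\ref{lem:growth} gives $\varepsilon_u=\Omega(L(n)/n)$, and every neighbor of $a$ has excursion time at most $d/p$. Hence $v_a=O(n/L(n))=O(\Phi)$, and (\ref{eq:sandwich}) gives $\max_iv_i=O(\Phi)$.

For the lower bound, Lemma~\ref{lem:growth} applied to the edge $(u,a)$ gives
\begin{align*}
\sum_i\PP(a\in B_i(x))=\E|B_a(x)|\geq0.99M.
\end{align*}
Let $Y_i=\int_0^x|B_i(t)|\,dt$. By (\ref{eq:yule}), $\E Y_i\leq9M$, so $\sum_i\PP(Y_i>18n)\leq M/2$. If $a\in B_i(x)$, $Y_i\leq18n$ and $\xi>18$, then $a\in Z_i$ by (\ref{eq:stop}). As $\xi$ is independent of the lengths, $I_a\geq0.49e^{-18}\delta$. Now (\ref{eq:sandwich}) and \emph{RN Case 1} give $\bar v=\Omega(\Phi)$. This completes the proof of Theorem~\ref{thm:regular}.

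\section{Average Age Under the Worst Placement}

A regular network of fixed degree cannot keep the infected node fresh. It can, however, limit the number of nodes that the infected node reaches, at the price of a larger unattacked age. We now determine this tradeoff. For $y\geq1$, let $R(y)=y/L(y)$. This function is nondecreasing because $L(y)\geq y^{1-\gamma}$. It has order $y^\gamma$ if $\gamma<1$, and it equals $y/(1+\log y)$ if $\gamma=1$.

\begin{theorem}\label{thm:tradeoff}
Fix $d\geq3$. Every $d$-regular network satisfies
\begin{align}\label{eq:tradeoff}
\max_a\bar v^{(a)}=\Omega\big(\bar\mu+R(n/\bar\mu)\big).
\end{align}
Conversely, for even $n$ and $\log n\leq\mu\leq\sqrt n$, there is a $d$-regular network with $\bar\mu=O(\mu)$ and $\max_a\bar v^{(a)}=O(\mu+R(n/\mu))$. Consequently, over all $d$-regular networks $G$ on an even number $n$ of nodes, connected or not,
\begin{align}\label{eq:minimax}
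\min_G\max_a\bar v^{(a)}=\begin{cases}\Theta\big(n^{p/(d-2+p)}\big),&(d,p)\neq(3,1),\\ \Theta\big(\sqrt{n/\log n}\big),&(d,p)=(3,1).\end{cases}
\end{align}
\end{theorem}

\begin{proof}
Let $\nu=\frac1n\sum_i\E|Z_i|=\sum_aI_a$, so that $\nu\geq1$. By (\ref{eq:stop}), $|Z_i|T_i\geq n\xi$. For a uniformly random $i$, the Cauchy--Schwarz inequality therefore gives
\begin{align}\label{eq:nu}
\nu\bar\mu\geq\big(\E\sqrt{|Z_i|T_i}\big)^2\geq n\big(\E\sqrt\xi\big)^2=\frac\pi4n.
\end{align}

Let $u$ be a neighbor of $a$. To end by stopping, the excursion from $u$ must stop before the edge $au$ causes a return, which happens at an independent exponential time of rate $h$. Deleting $a$ can only delay the stopping time of the ball. Thus $\varepsilon_u\leq\E e^{-hT_u}$, and this bound does not depend on $a$. Summing the reciprocal of (\ref{eq:exact}) over $a$, we get
\begin{align*}
\sum_a\frac1{v_a^{(a)}}\leq1+\sum_u\E e^{-hT_u}
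=1+\int_0^\infty e^{-ht}\,\frac1n\sum_u\E\big[|B_u(t)|\,\mathbf 1_{\{T_u>t\}}\big]dt.
\end{align*}
The average inside the integral is at most $3e^{gt}$ by (\ref{eq:yule}). It is also at most $\nu$, since $B_u(t)\subseteq Z_u$ when $T_u>t$. Splitting the integral where $e^{gt}=\nu$ gives
\begin{align*}
\sum_a\frac1{v_a^{(a)}}\leq1+\frac3g\int_1^\nu s^{-\gamma}ds+\frac{\nu^{1-\gamma}}h=O(L(\nu)).
\end{align*}
On the other hand, (\ref{eq:sandwich}) gives
\begin{align*}
p\nu=p\sum_aI_a\leq\Big(\max_a\bar v^{(a)}\Big)\sum_a\frac1{v_a^{(a)}}.
\end{align*}
Hence $\max_a\bar v^{(a)}=\Omega(R(\nu))$. By (\ref{eq:nu}) and the monotonicity of $R$ and $L$, we have $R(\nu)\geq\frac\pi4R(n/\bar\mu)$. Together with $\bar v^{(a)}\geq\bar\mu$, this proves (\ref{eq:tradeoff}).

For the converse, let $m$ be the largest even integer not exceeding $n/\mu$. Divide the nodes into disjoint blocks with even sizes in $[m,2m)$. By (\ref{eq:block}), $\mu_i=O(\mu)$ at every node. By (\ref{eq:exact}), (\ref{eq:block}) and $\tau_u\leq d/p$, we have $v_a=O(n/L(m))$. Nodes outside the block of $a$ are unaffected, so (\ref{eq:sandwich}) gives
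\begin{align*}
\bar v^{(a)}\leq O(\mu)+\frac{2m}nv_a=O\big(\mu+R(n/\mu)\big).
\end{align*}
Finally, the two terms have the same order at $\mu=n^{\gamma/(1+\gamma)}$ if $\gamma<1$, and at $\mu=\sqrt{n/\log n}$ if $\gamma=1$. One term increases with $\mu$ and the other decreases, which gives (\ref{eq:minimax}).
\end{proof}

\section{Networks with Weak Ties}

Theorem~\ref{thm:general} leaves one way for a network of bounded degree to have logarithmic age, namely a link of rate $\Theta(1/\log n)$. We now show that a slow link is enough, and that the same remedy applies whatever the unattacked age. The added link raises the total rate of each node by $1/\bar\mu\leq1$.

\begin{theorem}\label{thm:weak}
Let $n$ be even, and consider any reciprocal network with $\sum_jw_{ij}\leq1$, at most $D$ links at each node, and unattacked average age $\bar\mu$. Choose a uniformly random perfect matching of the nodes, and add rate $\rho=1/\bar\mu$ in both directions to each matched pair. Choose the infected node uniformly and independently. Then, for every fixed $\eta\in(0,1)$, with probability at least $1-\eta$, both $v_a$ and $\bar v$ in the augmented network are at most $C(D+1)\bar\mu$, where $C$ depends only on $\eta$, $p$ and $q$.
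\end{theorem}

\begin{proof}
In this proof, $\mu_i$ refers to the original network. Adding rates does not increase unattacked ages. We may choose a uniform node $u$ and let $a$ be its partner in the matching. Let $G'$ be the augmented network without the added rate between $a$ and $u$. Put $K=\lceil\eta n/10\rceil$, and let $\mathcal A$ be the event that $a$ is among the first $K$ nodes of the unattacked ball around $u$ in $G'$.

We reveal the matching while the ball grows: when a node other than $u$ joins, we reveal its partner. Until $a$ joins, the growth rates depend only on the revealed pairs, so the rest of the matching remains uniform. A joining node whose partner is already known is not $a$. Any other node among the first $K$ is matched to $u$ with conditional probability at most $1/(n-2K)$. Hence, for large $n$,
\begin{align*}
\PP(\mathcal A)\leq\frac K{n-2K}\leq\frac\eta7.
\end{align*}
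Two applications of Markov's inequality show that, with probability at least $1-2\eta/7-\eta/2\geq1-\eta$,
\begin{align}\label{eq:good}
\PP(\mathcal A\mid u,\text{ matching})\leq\frac12\qquad\text{and}\qquad\mu_u\leq\frac{2\bar\mu}\eta.
\end{align}
Fix $u$ and a matching that satisfy (\ref{eq:good}).

In $G'$, a set of size $k$ grows at rate at most $2k$ and stops at rate $k/n$. Conditionally on the order in which the nodes join the ball, the unattacked chain therefore stops before its size exceeds $K$ with probability at least
\begin{align*}
1-\Big(1+\frac1{2n}\Big)^{-K}\geq\frac K{2n+K}\geq\frac\eta{30}.
\end{align*}
The event $\mathcal A$ is determined by this order, so the chain stops before $a$ joins with probability at least $\eta/60$. Its mean stopping time is at most $2\bar\mu/\eta$. Hence it lasts longer than $t_0=240\bar\mu/\eta^2$ with probability at most $\eta/120$.

The excursion from $u$ in the augmented network can be coupled with this chain until either $a$ joins or the added link between $a$ and $u$ causes a return. The latter happens at an independent exponential time of rate $p\rho$. Thus
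\begin{align*}
\varepsilon_u\geq\frac\eta{120}e^{-\rho t_0}=\frac\eta{120}e^{-240/\eta^2}.
\end{align*}
By Lemma~\ref{lem:basic}, each of the at most $D+1$ neighbors of $a$ contributes at most $1/p$ to the numerator in (\ref{eq:exact}). Therefore
\begin{align*}
v_a\leq\frac{1+(D+1)/p}{r\rho\,\varepsilon_u}=O\big((D+1)\bar\mu\big),
\end{align*}
and $\bar v\leq\bar\mu/p+v_a$ by (\ref{eq:sandwich}).
\end{proof}

\subsection{Key Insights}

The benefit of a link is not monotone in its rate. Take a $3$-regular graph with logarithmic unattacked age, give its links rate $1/4$, and add a random matching of rate $\rho\leq1/4$, so that the budget is respected. By Theorem~\ref{thm:general}, the age at the infected node is polynomial in $n$ both for $\rho=0$ and for $\rho=1/4$, and it can be $O(\log n)$ only if $\rho=\Theta(1/\log n)$. By Theorem~\ref{thm:weak}, a rate of this order gives $O(\log n)$ with probability arbitrarily close to one. The link must be slow enough for its far end to obtain a genuine packet between two forgeries, and fast enough to bring that packet back in time.

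The cost of using equal rates is substantial. Consider degree $4$ and a relay that restamps and accepts everything, i.e., $p=1$ and $q=0$. A random network has average age of order $\log n$ without this relay, and typically of order $\sqrt n$ with it. The best $4$-regular network guarantees average age of order $n^{1/3}$, and it can be built from separate blocks of about $n^{2/3}$ nodes. With one of the four links slowed down, the average age is again of order $\log n$ for most placements.

\section{Conclusion}

We studied whether a gossip network recovers from a timestomping node that continues to accept packets. We showed that reciprocal links return the infected node's own packets to it, and that in regular networks with equal link rates this echo rules out logarithmic age unless the degree is $\Omega(\log n)$. For fixed degree, we found the optimal order of the age at the infected node and of the average age under the worst placement. We then showed that one weak tie per node restores the original order of the average age in any reciprocal network of bounded degree, for most placements of the adversary. It remains open which networks can be protected by weak ties against every placement, and whether the minimax order (\ref{eq:minimax}) can be attained by a connected network.

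\end{document}
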